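# UNCOMPUTABILITY OF THE CONVERGENCE THRESHOLD FOR THE PROXIMAL POINT ALGORITHM AND THE METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

Pennanen's local convergence theorem for the nonmonotone proximal point algorithm requires parameters above $2\rho$, where $\rho$ is the hypomonotonicity modulus of the inverse mapping. The iteration is already well defined above $\rho$, so the true convergence threshold of a problem lies between $\rho$ and $2\rho$. We show that no algorithm bounds this threshold from above within a factor smaller than two, even for the method of multipliers on strongly regular affine variational inequalities with rational data. In the worst case, Pennanen's bound is therefore the best computable one. For nonconvex quadratic programs satisfying linear independence and the strong second-order sufficient condition, we show that the threshold cannot be computed to prescribed accuracy, and that local convergence with a given constant penalty is undecidable. In both settings the dimension is part of the input, equations are penalized, and sign constraints are kept in the subproblems, which are solved exactly.

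*Key words.* Proximal point algorithm, method of multipliers, strong regularity, undecidability.

**1. Introduction.** Let $M$ and $A$ be rational matrices, and let $X$ be a cone in which each variable is either free or nonnegative. Our subject is the affine variational inequality

$$(P)\qquad Mx+A^Ty+N_X(x)\ni0,\qquad Ax=0,$$

where $N_X$ is the normal cone mapping. Any affine problem with equations and bounds takes this form near a solution, the sign constraints being the bounds at which strict complementarity fails. Given $y_0$ and penalties $c_k>0$, the *method of multipliers* solves

$$Mx_k+A^T(y_{k-1}+c_kAx_k)+N_X(x_k)\ni0,\qquad y_k=y_{k-1}+c_kAx_k. \tag{1}$$

The bounds remain in the subproblems, as in Conn et al. (1996) and Pennanen (2002, §§5.1 and 6). A sequence satisfying (1) will be called a *run*, and the method *converges* if every run tends to the origin. Positive multiples of runs are runs, so local and global convergence coincide.

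Put $L(x,y)=(Mx+A^Ty+N_X(x),-Ax)$. By homogeneity, *strong regularity* of $(P)$ in the sense of Robinson (1980) means that $L^{-1}$ is everywhere single-valued and Lipschitz. Assume this, and let $\kappa$ be the Lipschitz constant. Let $\Phi(u)$ be the $y$-component of $L^{-1}(0,u)$. With $u_k=-Ax_k$, iteration (1) becomes

$$y_k=\Phi(u_k),\qquad y_{k-1}=y_k+c_ku_k. \tag{2}$$

This is the *proximal point algorithm* for $\Phi^{-1}$, a correspondence that goes back to Rockafellar (1976) in the convex case.

Let $\rho\le\kappa$ be the least nonnegative number for which $\Phi+\rho I$ is monotone. When $c_k>\rho$, the mapping $\Phi+c_kI$ is a bijection, and $y_0$ determines the run. Pennanen (2002, Theorem 9) proved local convergence for $\inf c_k>2\rho$ in a far more general setting. Here, for a constant penalty $c>2\rho$, convergence follows from
$$\|y_{k-1}\|^2\ge\|y_k\|^2+c(c-2\rho)\|u_k\|^2 .$$
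Thus the *threshold*

$$c^*=\inf\{b\ge\rho\mid\text{the method converges for every constant }c>b\}$$

satisfies $\rho\le c^*\le2\rho$. Both $\rho$ and $\kappa$ are algebraic numbers, computable by quantifier elimination.

Pennanen's theorem has been extended to inexact and relaxed iterations by Iusem et al. (2003) and Combettes and Pennanen (2004), and to preconditioned iterations under weak Minty conditions by Evens et al. (2023). For multiplier methods, Fernández and Solodov (2012) and Rockafellar (2023) weakened the regularity assumptions. The sharpness results known to us rest on linear examples. In particular, Gorbunov et al. (2023, Theorem 3.3) observed that $\Phi=-\rho I$ defeats every $c\le2\rho$; see also Evens et al. (2023, Example 2.6).

Such examples rule out a smaller multiple of $\rho$, but they leave room for a criterion that makes better use of the data. Indeed, without sign constraints $\Phi$ is linear, and the method converges exactly when $c>-2\operatorname{Re}\lambda$ for every eigenvalue $\lambda$ of $\Phi$. In optimization this is the condition of Bertsekas (1982, Proposition 2.7). Contesse-Becker (1993) gave a sufficient condition of this type without strict complementarity, and Pennanen presented his bound as a generalization of theirs. One may hope for an exact criterion in the degenerate case as well, perhaps one that examines every face of $X$.

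We show that no effective criterion of this kind exists. For any fixed $\varepsilon\in(0,1)$, among strongly regular problems with $1\le\rho\le\kappa\le1+\varepsilon$, no algorithm separates those on which every run with $c_k>1$ terminates finitely from those on which the method fails for every constant $c\in(\rho,2]$. Hence the factor two cannot be reduced by any computation. We also prove that $c^*$ is uncomputable for quadratic programs under the standard strong second-order assumptions. In that case the gap we obtain depends on the instance.

The source of undecidability is a theorem of Blondel et al. (2001), from which Koiran (2001) derived the inapproximability of topological entropy. Recent undecidability results for continuous-time stability include Korda (2026), Shevchenko et al. (2026), and Baeumer and Kresin (2026). The last of these also uses homogenization and a shutdown variable. Our situation has two further difficulties. A single mapping must carry out the same computation for every choice of parameters, although its Lipschitz constant is almost one. For quadratic programs, that mapping must instead be a gradient.

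Section 2 prepares the systems to be simulated. Section 3 contains the construction for the proximal point algorithm, and §4 transfers it to variational inequalities. Quadratic programming is treated in §5.

**2. Piecewise affine systems.** Unmarked norms are Euclidean, and $\mathbf 1$ is a vector of ones. The operations $t_+=\max\{t,0\}$, $t_-=(-t)_+$, $\min$, and the median $\operatorname{med}$ of three numbers act on vectors componentwise. We write $\mathcal P(x)=\operatorname{med}(0,x,1)$ for the projection on the unit cube.

THEOREM 1 (BLONDEL, BOURNEZ, KOIRAN, AND TSITSIKLIS). *It is undecidable, given a square rational matrix $R$, whether the mapping $z\mapsto\operatorname{med}(-1,Rz,1)$ is nilpotent, that is, whether one of its iterates is identically zero.*

A mapping will be called *piecewise affine* if it is given by a formula built from the variables and rational constants by addition, rational multiples, and positive parts. If no additive constants occur, it is *piecewise linear*, and hence positively homogeneous. A Lipschitz bound can be read off the formula.

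Replacing each constant $\beta$ in a piecewise affine $f$ by $\beta t_+$ gives a piecewise linear $\hat f$ with $\hat f(t,x)=tf(x/t)$ for $t>0$. If $f$ is bounded, continuity gives $\hat f(t,x)=0$ for $t\le0$.

DEFINITION 2. A *system* is a pair of piecewise affine mappings $f:\mathbb R^n\to[0,1]^n$ and $D:\mathbb R^n\to[0,1]$. It *survives* if $D$ vanishes along some infinite forward orbit of $f$ in $[0,1]^n$.

PROPOSITION 3. *Survival is undecidable.*

PROOF. Let $R$ be of order $n$, and put $g(z)=\operatorname{med}(-1,Rz,1)$. Near the origin $g^k$ agrees with $R^k$, so $g$ is not nilpotent if $R^n\ne0$. Assume $R^n=0$. Then $g^n$ vanishes on $U=\{z\mid\|z\|_\infty<r\}$, where $r=(1+\|R\|_\infty)^{-n}$. If every orbit meets $U$, finitely many of the open sets $g^{-k}(U)$ cover $[-1,1]^n$, so $g$ is nilpotent. The converse is clear. Thus the system
$$f(x)=\tfrac12\big(\mathbf 1+g(2x-\mathbf 1)\big),\qquad D(x)=\big(r-\|2x-\mathbf 1\|_\infty\big)_+$$
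survives exactly when $g$ is not nilpotent. □

We need two normal forms. The first slows a system down by copying between two registers, a device familiar from Branicky (1995).

LEMMA 4. *Given a system $(f,D)$ and a rational $\eta\in(0,1)$, one can compute piecewise affine $V:\mathbb R^d\to[-1,1]^d$ and $E:\mathbb R^d\to[0,1]$ such that $V$ is $\eta$-Lipschitz, and the system $\big(a\mapsto\mathcal P(a+V(a)),E\big)$ survives if and only if $(f,D)$ does.*

PROOF. Let $d=2n+2$ and $\eta'=\eta/d$. Let $\ell\ge1$ be a Lipschitz bound for $f$ in the maximum norm, and take an integer $N\ge3\ell/\eta'$.

On the vertices of a regular $4N$-gon, the displacement to the next vertex has Lipschitz constant less than $3/N$ in the maximum norm. By approximation we find distinct rational points $s_i\in[0,1]^2$, indexed modulo $4N$, on which $s_i\mapsto s_{i+1}-s_i$ is $\eta'$-Lipschitz. Put $\lambda=\eta'\min_{i\ne j}\|s_i-s_j\|_\infty$.

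For $i$ in the four successive quarters of $\{0,\dots,4N-1\}$, let $U_i(x,x')$ be, respectively,
$$\big(0,\lambda f(x/\lambda)\big),\qquad(-\lambda\mathbf 1,0),\qquad\big(\lambda\mathcal P(x'/\lambda),0\big),\qquad(0,-\lambda\mathbf 1).$$
Set $V_i=(s_{i+1}-s_i,\,U_i/N)$. Then $\|V_i-V_j\|_\infty\le\eta'\|s_i-s_j\|_\infty$ everywhere. For $a=(s,x,x')$, define $V(a)$ by truncating the McShane extension
$$\min_i\big\{V_i(x,x')+\eta'\|s-s_i\|_\infty\mathbf 1\big\}$$
to $[-1,1]^d$. We have $V(s_i,\cdot)=V_i$. Each component of $V$ is $2\eta'$-Lipschitz, so $V$ is $\eta$-Lipschitz.

Start from $(s_0,\lambda x,0)$ with $x\in[0,1]^n$. The first component travels once around the $s_i$ in $4N$ steps. After each quarter, the two registers hold in turn
$$(\lambda x,\lambda f(x)),\qquad(0,\lambda f(x)),\qquad(\lambda f(x),\lambda f(x)),\qquad(\lambda f(x),0).$$
Finally, let
$$E(a)=\min\Big\{1,\ \min_{i\ne0}\|s-s_i\|_\infty,\ \|s-s_0\|_\infty+\|x'\|_\infty+(\|x\|_\infty-\lambda)_++D(x/\lambda)\Big\}.$$
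An orbit in the cube along which $E$ vanishes must reach $s=s_0$. At each such visit it has the form $(s_0,\lambda x,0)$ with $x\in[0,1]^n$ and $D(x)=0$. Both implications follow. □

LEMMA 5. *Given a system, one can compute a square rational matrix $W_0$ and an integer $C_0\ge1$ with the following properties.*

(a) *If $h_0\ge0$ and $0\le h_k\le(W_0h_{k-1})_+$ for all $k\ge1$, then $\|h_k\|_1\le C_0\|h_0\|_1$ for all $k$.*

(b) *If the system does not survive, every nonnegative orbit of $h\mapsto(W_0h)_+$ reaches zero. If it survives, some such orbit does not tend to zero.*

PROOF. On $\mathbb R_+^{n+2}$, define
$$\Gamma(r,x,e)=\big((r-e)_+,\ \hat f(r,x),\ \min\{r,\,2e+\hat D(r,x)\}\big).$$
All components of $\Gamma$ lie in $[0,r]$. Along an orbit that never reaches zero we have $r>0$ at all times, and hence $e<r$ at all times. The last component is then updated to $2e+\hat D(r,x)$. Being bounded, it vanishes identically, and so does $\hat D$. Thus $r$ is constant, and $x/r$ witnesses survival from the second step on. Conversely, a surviving orbit $\{x_k\}$ gives the orbit $\{(1,x_k,0)\}$ of $\Gamma$.

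The nonnegative piecewise linear mapping $(r,x,e)\mapsto(r,\,r\mathbf 1-\Gamma)$ is a composition of layers of the form $h\mapsto(Wh)_+$. To see this, follow its formula and carry each signed quantity as the difference of two nonnegative ones. Arrange that each layer copies $r$ as its first coordinate. Append the layer $(r,q)\mapsto(r\mathbf 1-q)_+$, so that the composition of all $\ell$ layers is $\Gamma$. Let $W_0$ be the block cyclic matrix that feeds each layer into the next, and the last into the input block.

An orbit of $(W_0\,\cdot)_+$ consists of $\ell$ independent interleaved sequences, each of which follows $\Gamma$ once it has reached the input block. This proves (b).

Under the inequalities in (a), every entry of the input block at time $k+\ell$ is at most its first entry at time $k$. At a time $k\ge\ell$, any other block is bounded through the input block fewer than $\ell$ steps earlier. Hence any $C_0\ge\ell(n+2)\max\{1,\|W_0\|_1\}^{2\ell}$ will do. □

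**3. The proximal point algorithm with small parameters.** Fix a system and a rational $\varepsilon\in(0,1)$. Take $V$ and $E$ from Lemma 4 with $\eta=\varepsilon^2$, and choose $m$ so that
$$\varepsilon(m-1)\ge1,\qquad\varepsilon(1+\varepsilon)^{m-2}\ge1 .$$
For $u=(r,a,z)\in\mathbb R^m\times\mathbb R^d\times\mathbb R^d$, write $t=r_1$ and $\Delta=\varepsilon|r_m-r_1|+\delta\hat E(t,a)$, with $\delta>0$ to be chosen. Define $\Psi$ by

$$\begin{aligned}
\Psi_1(u)&=t-\operatorname{med}(-\Delta,t,\Delta), &\Psi_j(u)&=r_{j-1}\quad(2\le j\le m),\\
\Psi_a(u)&=\operatorname{med}\big(0,\,t,\,a+\operatorname{med}(-t_-,\varepsilon z,t_-)\big),\qquad &\Psi_z(u)&=\varepsilon^{-1}\hat V(t,a).
\end{aligned}$$

We shall apply (2) with $\Phi=-\Psi$. The sign of $t$ then alternates, and it drives a two-step simulation in $(a,z)$. The chain $r$ serves as a fuse, which turns a loss in its first coordinate into finite termination.

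LEMMA 6. *One can compute a rational $\delta>0$ and a diagonally weighted Euclidean norm, with rational weights and weight one on $r_1$, in which $\Psi$ is $(1+3\varepsilon)$-Lipschitz.*

PROOF. Give $r_j$ the weight $\varepsilon(1+\varepsilon)^{j-2}$ for $j\ge2$, and give $a$ and $z$ a weight $\omega\in(0,1)$. For two arguments, let $\alpha_1,\dots,\alpha_m,\alpha_a,\alpha_z$ be the weighted sizes of the components of their difference. Let $\alpha'$ denote the same quantities for their images. For a computable $C$ independent of $\omega$ and $\delta$,
$$\begin{gathered}
\alpha_1'\le(1+\varepsilon)\alpha_1+\varepsilon\alpha_m+C\delta\omega^{-1}(\alpha_1+\alpha_a),\qquad\alpha_2'=\varepsilon\alpha_1,\qquad\alpha_j'=(1+\varepsilon)\alpha_{j-1}\quad(j\ge3),\\
\alpha_a'\le\alpha_a+\varepsilon\alpha_z+C\omega\alpha_1,\qquad\alpha_z'\le\varepsilon\alpha_a+C\omega\alpha_1 .
\end{gathered}$$
The coefficients $1$ and $1+\varepsilon$ form a matrix with at most one nonzero entry in each row and column, and so do the coefficients $\varepsilon$. Together they contribute at most $1+2\varepsilon$ to the Lipschitz constant. The other terms contribute at most $\varepsilon$ if first $\omega$ and then $\delta$ is taken small. □

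Consider any sequence satisfying (2) with $\Phi=-\Psi$ and all $c_k>1$. Put
$$\theta_k=1/c_k,\qquad\pi_k=\pi_{k-1}/(1-c_k),\qquad v_k=-y_k/\pi_k,$$
where $\pi_0=\pm1$ is chosen to make the first coordinate of $v_0$ nonnegative. The signs of $\pi_k$ alternate, and (2) is equivalent to

$$v_k=\Psi(u_k)/\pi_k,\qquad u_k/\pi_k=\theta_kv_k+(1-\theta_k)v_{k-1}. \tag{3}$$

Because $\Psi$ shifts the chain, we may write
$$v_k=(r_{k,0},\dots,r_{k,m-1},a_k,z_k),\qquad u_k/\pi_k=(r_{k,1},\dots,r_{k,m},\tilde a_k,\tilde z_k).$$
Let $e_k\ge0$ be the value of $\hat E(t,a)$ at $u_k$, divided by $|\pi_k|$.

LEMMA 7. *Either $y_k=0$ for all large $k$, or there is a $\tau>0$ such that $r_{k,0}=r_{k,1}=\tau$ and $e_k=0$ for all $k\ge m$.*

PROOF. By (3),
$$r_{k,j}=\theta_kr_{k,j-1}+(1-\theta_k)r_{k-1,j-1}\qquad(1\le j\le m). \tag{4}$$
The definition of $\Psi_1$ places $r_{k,0}$ between $0$ and $r_{k,1}$. By (4), it then lies between $0$ and $r_{k-1,0}$. So $\{r_{k,0}\}$ is nonnegative and nonincreasing. If it reaches zero, (4) empties the chain in $m$ further steps. Since $\Psi_a$ and $\Psi_z$ vanish when $t=0$, the first alternative holds.

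Suppose instead that $r_{k,0}>0$ for all $k$, and put $g_{k,j}=r_{k,j}-r_{k,j-1}$. Then $g_{k,1}=(1-\theta_k)(r_{k-1,0}-r_{k,0})$ is nonnegative and tends to zero. For $j,k\ge2$,
$$g_{k,j}=\theta_kg_{k,j-1}+(1-\theta_k)g_{k-1,j-1}. \tag{5}$$
Hence $g_{k,j}\ge0$ for $k\ge j$, and the definition of $\Psi_1$ gives
$$g_{k,1}=\varepsilon\sum_{j=2}^mg_{k,j}+\delta e_k\qquad(k\ge m). \tag{6}$$

Let $\mu_k=\min_jg_{k,j}$, and let $k>m$. If $g_{k,1}<\mu_{k-1}$, induction in (5) gives $g_{k,j}>g_{k,1}$ for all $j\ge2$. This contradicts (6), since $\varepsilon(m-1)\ge1$. So $g_{k,1}\ge\mu_{k-1}$, and (5) yields $\mu_k\ge\mu_{k-1}$.

As $g_{k,1}\to0$, it follows that $\mu_k=0$ for $k\ge m$. But (5) also gives $g_{k,j}\ge\theta_k^{j-1}g_{k,1}$. Therefore $g_{k,1}=0$, so $r_{k,0}$ is constant, and $e_k=0$ by (6). □

THEOREM 8. *Given a system and a rational $\varepsilon\in(0,1)$, one can compute a piecewise linear, $(1+\varepsilon)$-Lipschitz mapping $\Phi$ with $\rho\ge1$ and the following properties.*

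(a) *If the system does not survive, every sequence $\{y_k\}$ satisfying (2) with all $c_k>1$ is eventually zero.*

(b) *If it survives, there is a $y_0$ from which, for any parameters $c_k>1$, iteration (2) has a solution with $\|y_k\|\ge\prod_{i=1}^k(c_i-1)^{-1}$ for all $k$.*

PROOF. Take $\Phi=-\Psi$. Iteration (2) is invariant under linear changes of coordinates, so we may rescale to make the norm of Lemma 6 the standard one. Starting the construction from $\varepsilon/3$ gives the stated Lipschitz constant. If $u$ and $u'$ have $t=1$ and differ only in their $a$-components, both in the unit cube, then $\langle\Psi(u)-\Psi(u'),u-u'\rangle=\|u-u'\|^2$. Hence $\rho\ge1$.

Suppose the second alternative of Lemma 7 holds, and scale so that $\tau=1$. Then $t=\pi_k$ at $u_k$, and $a_k\in[0,1]^d$, for $k\ge m$. The normal cone description of $\mathcal P$ shows that, for $\theta\in(0,1)$,
$$a=\mathcal P\big(\theta a+(1-\theta)b\big)\iff a=\mathcal P(b). \tag{7}$$

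If $k>m$ and $\pi_k>0$, then (3) gives $a_k=\mathcal P(\tilde a_k)$ and $z_k=V(\tilde a_k)/\varepsilon$. By (7),
$$a_k=\tilde a_k=a_{k-1},\qquad z_k=V(a_k)/\varepsilon,\qquad e_k=E(a_k). \tag{8}$$
At the next step $t<0$, so $z_{k+1}=0$ and $\varepsilon\tilde z_{k+1}=(1-\theta_{k+1})V(a_k)\in[-1,1]^d$. Thus $a_{k+1}=\mathcal P(\tilde a_{k+1}+\varepsilon\tilde z_{k+1})$, and (7) gives
$$a_{k+1}=\mathcal P\big(a_k+V(a_k)\big),\qquad z_{k+1}=0. \tag{9}$$
The parameters have dropped out of (8) and (9). Since $e_k=0$, the system of Lemma 4 survives. This proves (a).

Conversely, let $a_0$ start a surviving orbit of that system. Put $\pi_0=1$, $z_0=V(a_0)/\varepsilon$, and $r_{k,j}\equiv1$, and alternate (9) and (8). The same computations show that (3) holds. The first coordinate of $y_k$ is $-\pi_k$, which gives (b). □

**4. Application to variational inequalities.** It remains to realize $\Phi$ by a problem of the form $(P)$ without increasing the Lipschitz constant appreciably.

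THEOREM 9. *Given a system and a rational $\varepsilon\in(0,1)$, one can compute a strongly regular problem $(P)$ with $1\le\rho\le\kappa\le1+\varepsilon$ and the following properties.*

(a) *If the system does not survive, every run with all $c_k>1$ reaches the solution in finitely many steps. In particular, $c^*=\rho$.*

(b) *If it survives, the method fails to converge for every sequence of parameters in $(\rho,2]$. In particular, $c^*\ge2$.*

PROOF. Apply Theorem 8 with $\varepsilon/2$. Introducing one variable for each positive part in the formula for $\Phi$, we can write
$$\Phi(u)=M_1u+M_2h,\qquad h=(M_3u+M_4h)_+,$$
with $M_4$ strictly lower triangular. Let $x=(u,h)$, $X=\{x\mid h\ge0\}$, $Ax=-u$, and
$$M=\begin{pmatrix}M_1&M_2\\-M_3&I-M_4\end{pmatrix}.$$
Then $L(x,y)\ni(v_1,v_2,w)$ means
$$u=w,\qquad h=(M_3u+M_4h+v_2)_+,\qquad y=M_1u+M_2h-v_1.$$
Forward substitution shows that $L^{-1}$ is single-valued, with a computable Lipschitz bound $\kappa_0$. The mapping associated with this problem in (2) is $\Phi$.

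Now replace $(M,A)$ by $(\lambda^2M,\lambda A)$, where $\lambda\ge1$. The new inverse sends $(v,w)$ to $(x/\lambda,y)$, where $(x,y)=L^{-1}(v/\lambda,w)$. So $\Phi$ is unchanged, while $\kappa\le1+\varepsilon/2+2\kappa_0/\lambda$. Take a rational $\lambda\ge4\kappa_0/\varepsilon$. Since $(x_k,y_k)$ is a Lipschitz function of $u_k$ that vanishes at zero, Theorem 8 gives (a) and (b). □

COROLLARY 10. *Suppose an algorithm returns a rational number $b\ge c^*$ for every strongly regular problem $(P)$. Then for every $\varepsilon\in(0,1)$ there is such a problem with $c^*=\rho\ge1$ on which*
$$b>(2-\varepsilon)\kappa\ge(2-\varepsilon)c^*,$$
*although every run with all $c_k>\rho$ terminates finitely.*

PROOF. We may assume that $\varepsilon$ is rational. Use Theorem 9 with $\varepsilon/2$. Every surviving system gives $b\ge2$. If all other systems gave $b<2$, survival would be decidable. Hence some problem of type (a) has $b\ge2>(2-\varepsilon)(1+\varepsilon/2)$. □

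This covers every bound that can be computed from eigenvalues, matrix inequalities, or an enumeration of faces, whatever the cost. The bound $2\rho$, on the other hand, is always at most $2c^*$.

**5. Application to quadratic programming.** When $M$ is symmetric, each coupling between variables acts in both directions, and the construction of §3 is not available. We use instead a clock with three phases, which switches on one block of variables at a time. For $c>1$ the clock runs down when left alone. For $c$ close to one, the reaction of the network of Lemma 5 will keep it going as long as the computation survives.

**5.1. A three-phase clock.** Let $Y=\{p\in\mathbb R^3\mid\mathbf 1^Tp=0\}$, and let $\Pi$ be the orthogonal projection on $Y$. Define
$$H=\tfrac14I+\tfrac34\mathbf 1\mathbf 1^T,\qquad S(v)=\operatorname*{argmin}_{t\in\mathbb R^3_+}\big\{\tfrac12\langle t,Ht\rangle-\langle t,v\rangle\big\},\qquad F(p)=\tfrac12p-\tfrac{21}8\Pi S(p).$$
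The mapping $S$ is monotone and Lipschitz, and it commutes with permutations. With $\mathbf e_i$ denoting a unit vector,
$$S(v)=v_i\mathbf e_i\quad\text{if }v_i\ge0\text{ and }v_l\le\tfrac34v_i\text{ for }l\ne i. \tag{10}$$

For $p\in Y$, let $a$ and $b$ be its largest and middle coordinates. If $p\ne0$, we call $b/a\in[-\frac12,1]$ its *ratio*. Put
$$\psi(p)=3a+b=\max_{i\ne l}\,(3p_i+p_l).$$
This function is sublinear, and it is comparable to the norm on $Y$.

Let $p=(a,b,-a-b)$. If $b\ge\frac34a$, then $S(p)=\frac47(4a-3b,\,4b-3a,\,0)$. Otherwise (10) applies. Hence

$$F(p)=\begin{cases}\big(-\tfrac54a,\ \tfrac78a+\tfrac12b,\ \tfrac38a-\tfrac12b\big)&\text{if }b\le\frac34a,\\[2pt]5(a-b)(-1,1,0)&\text{if }b\ge\frac34a.\end{cases} \tag{11}$$

In both cases $F_2\ge F_3\ge F_1$ and $F_1\le0$. In the first case $\psi(F(p))=\psi(p)$, and a ratio $\varrho$ is sent to $(3-4\varrho)/(7+4\varrho)$. In the second case $\psi(F(p))\le\psi(p)$, and $F(p)$ is zero or has ratio zero.

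It follows that ratios in $[0,\frac12]$ are sent into $[\frac19,\frac37]$. Moreover, for any $p$, the ratios of $F(p)$, $F^2(p)$, and $F^3(p)$ lie in $[0,1]$, $[0,\frac37]$, and $[\frac19,\frac37]$, respectively, whenever these vectors are nonzero.

LEMMA 11. *Let $c\in[1,2]$ and $\theta=1/c$. For $p\in Y$, the equation $p'=F(\theta p+(1-\theta)p')$ has a unique solution $J_c(p)\in Y$. It is continuous in $(c,p)$ and positively homogeneous in $p$. Any $p'\in Y$ is within twice its residual of $J_c(p)$. If $c>1$ and $p\ne0$, then $\psi(J_c(p))<\psi(p)$.*

PROOF. Put $\tilde p=\theta p+(1-\theta)p'$. Since $I-F$ is monotone on $Y$, the mapping
$$p'\mapsto p'-F(\tilde p)=\theta(p'-p)+(I-F)(\tilde p)$$
is continuous and strongly monotone with modulus $\theta\ge\frac12$. This gives all but the last assertion.

For $p'=J_c(p)$ we have $\psi(p')\le\psi(\tilde p)\le\theta\psi(p)+(1-\theta)\psi(p')$, so $\psi(p')\le\psi(p)$. Suppose equality holds, with $p\neq 0$ and $\theta<1$. A pair $(i,l)$ attaining the maximum in $\psi(\tilde p)$ then attains it in $\psi(p')$ too. So the $i$th coordinate is largest in both $\tilde p$ and $p'\ne0$. But (11) gives $p'_i\le0$, a contradiction. □

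Call a pair $(p,\sigma)\in Y\times\mathbb R_+$ *locked* if $p\ne0$, its ratio lies in $[0,\frac12]$, and $\sigma\le\psi(p)$. Its *phase* is the position of the largest coordinate of $p$.

LEMMA 12. *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose a sequence in $Y\times\mathbb R_+$ satisfies*
$$\|p_k-F(p_{k-1})\|+\sigma_k\le\varepsilon_0\big(\psi(p_{k-1})+\sigma_{k-1}\big)\quad\text{for all }k\ge1.$$
*If no term is locked, the sequence tends to zero. If a term is locked, so is the next, and the positions $(i,j,l)$ of the largest, middle, and smallest coordinates change to $(j,l,i)$. Thus the phase either always increases or always decreases modulo $3$ from then on.*

PROOF. Normalize so that $\psi(p_k)+\sigma_k=1$. If this term is locked, $F(p_k)$ belongs to the compact set $Z$ of vectors with $\frac14\le\psi\le1$ and ratio in $[\frac19,\frac37]$. A pair sufficiently close to a point of $Z\times\{0\}$ is locked and has its coordinates in the same order. Together with (11), this proves the assertion on locked terms.

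In general, the Lipschitz continuity of $F$ gives $\|p_{k+3}-F^3(p_k)\|+\sigma_{k+3}=O(\varepsilon_0)$. If $\psi(p_{k+3})+\sigma_{k+3}\ge\frac12$ and $\varepsilon_0$ is small, then $F^3(p_k)\in Z$, and term $k+3$ is locked. So in the absence of locked terms, $\psi(p_k)+\sigma_k$ is at least halved every three steps. □

**5.2. The quadratic program.** Fix a system, and take $W_0$ and $C_0$ from Lemma 5. Let $C_1\ge1$ be an integer bound on the absolute values of the entries of $W_0$, and put $\Lambda=16C_0C_1$. We add two coordinates:
$$W_1=\begin{pmatrix}W_0&0\\\Lambda\mathbf 1^T&0\end{pmatrix},\qquad W=\begin{pmatrix}W_1&\mathbf 1\\-K\mathbf 1^T&0\end{pmatrix}.$$
Here $K=m\Lambda^2$, and $m$ now denotes the order of $W$. The first new coordinate will drive the clock. The second will stop the network if the clock turns backward.

Let $\beta=5mK$, so that $\beta>4\|W\|$. Let $\delta$ and $\gamma$ be small positive rationals, to be chosen in that order, with $s=1+\gamma(1+\beta)\le2$. Define a symmetric $3\times3$ block matrix $G$ by
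$$G_{ii}=\beta I,\qquad G_{i+1,i}=-sW,\qquad G_{i,i+1}=-sW^T\qquad(i\bmod3).$$
It is positive definite, and $\|G\|\le2\beta$. Put $\omega=21/(8m)$, and choose a rational matrix $B$ with $\omega\delta B^TB=G$. Such a rectangular $B$ comes from an $LDL^T$ factorization, since every positive rational is a sum of rational squares.

The variables are $u=(u',u'')$, with $u'\in\mathbb R^3$ and one entry of $u''$ for each row of $B$, and $t,\xi\in\mathbb R^{3m}$. For a vector in $\mathbb R^{3m}$, a subscript $i$ selects one of its three blocks, and a superscript $j$ selects the triple formed by the $j$th entries of the blocks. The program is

$$(P_{QP})\qquad\begin{aligned}\text{minimize}\quad&f_0=\Big\|u'-\omega\Pi\sum_jt^j\Big\|^2+\frac12\|u''-\omega\delta B\xi\|^2+\frac\omega2\sum_j\langle t^j,Ht^j\rangle+\frac{\omega\delta}2\|\xi\|^2-\frac12\|u\|^2\\\text{subject to}\quad&-u=0,\qquad0\le\xi\le t.\end{aligned}$$

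In the coordinates $x=(u,\xi,t-\xi)$, its optimality conditions have the form $(P)$, and the constraint gradients are linearly independent. The quadratic form $f_0+\frac12\|u\|^2$ is positive definite. So the origin is the unique minimizer, and the strong second-order sufficient condition holds there. Strong regularity follows from Robinson (1980, Theorem 4.1), or directly, since for given $u$ the other variables solve a strongly convex program.

For some $c\in(0,1)$, the form $f_0+\frac c2\|u\|^2$ is still convex. Since $\Phi$ is the gradient of the optimal value as a function of $u$, this gives $\rho<1$. For every $c\ge1$, step (1) minimizes the strongly convex augmented Lagrangian $f_0-\langle y_{k-1},u\rangle+\frac c2\|u\|^2$ over $X$.

Fix $c\in[1,2]$ and $\theta=1/c$. Split $y_k=(p_k,w_k)$ in the same way as $u$, and put
$$(\tilde p_k,\tilde w_k)=y_k+u_k=\theta y_{k-1}+(1-\theta)y_k,\qquad z_k=B^T\tilde w_k .$$
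Stationarity in $u$ says that $\tilde p_k=2(u_k'-\omega\Pi\sum_jt_k^j)$ and $\tilde w_k=u_k''-\omega\delta B\xi_k$. Hence
$$p_k=\tfrac12\tilde p_k-\omega\Pi\sum_jt_k^j,\qquad w_k=-\omega\delta B\xi_k. \tag{12}$$
The remaining optimality conditions say that $(t_k^j,\xi_k^j)$ minimizes
$$\tfrac12\langle t,Ht\rangle-\langle t,\Pi\tilde p_k\rangle+\tfrac\delta2\|\xi-z_k^j\|^2\quad\text{over }0\le\xi\le t.$$
Minimizing first in $\xi$, we get
$$\xi_k=\min\{(z_k)_+,t_k\},\qquad t_k^j=S(\Pi\tilde p_k+\delta\eta_k^j),\qquad\text{where }\eta_k=(z_k-t_k)_+. \tag{13}$$

The component of $p_k$ along $\mathbf 1$ is divided by $1+c$ at each step and does not affect $\Pi p_k$, $w_k$, $t_k$, or $\xi_k$. We may therefore assume $p_k\in Y$. After discarding one step, we may also assume $w_0=-\omega\delta B\xi_0$. Then
$$z_k=-G\big(\theta\xi_{k-1}+(1-\theta)\xi_k\big). \tag{14}$$

Write $\psi_k=\psi(p_k)$ and $\sigma_k=\sqrt\delta\,\|\xi_k\|$. Below, $C$ denotes bounds that are computable from the system and independent of $\delta$, $\gamma$, $c$, and the run. Absolute constants concern the clock alone, so they can be built into the reduction.

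LEMMA 13. *There is an absolute rational $\gamma_0\in(0,1)$, and one can compute $\delta$ independently of $\gamma$, so that the following hold.*

(a) *The method converges for $c\in[1+\gamma_0,2]$.*

(b) *For $c\in[1,1+\gamma_0]$, Lemma 12 applies to $\{(p_k,\sigma_k)\}$. If term $k-1$ is locked with phase $i$, then $t_k$ and $\xi_k$ vanish outside block $i$, and*
$$\tfrac14\psi_{k-1}\le t_{k,i}^j\le\tfrac12\psi_{k-1}\quad\text{for all }j, \tag{15}$$
$$\psi_k\ge\big(1-C(c-1)\big)\psi_{k-1}+\frac{7\delta}{2m}\|\eta_{k,i}\|_1. \tag{16}$$

PROOF. By (12) and (13), $\|p_k-F(\tilde p_k)\|\le C\delta\|z_k\|$. Lemma 11 then gives
$$\|p_k-J_c(p_{k-1})\|\le C\delta\|z_k\|. \tag{17}$$
Consequently $\|\xi_k\|\le\|t_k\|\le C(\psi_{k-1}+\delta\|z_k\|)$. Inserting this in (14) yields $\|z_k\|\le C(\psi_{k-1}+\|\xi_{k-1}\|)$ for small $\delta$. Therefore
$$\|p_k-J_c(p_{k-1})\|+\sigma_k+\delta\|z_k\|\le C\sqrt\delta\,(\psi_{k-1}+\sigma_{k-1}). \tag{18}$$

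As $c\searrow1$, $J_c$ tends to $F$ uniformly on the unit circle of $Y$. Also, $\tilde p_k-p_{k-1}=(1-\theta)(p_k-p_{k-1})$. By (18), we can thus fix an absolute $\gamma_0$, and then take $\delta$ small, so that two things hold for $c\le1+\gamma_0$. First, the hypothesis of Lemma 12 is satisfied. Second, if term $k-1$ is locked with largest coordinate $a$, then $\tilde p_k$ and all the vectors $\tilde p_k+\delta\eta_k^j$ lie within $a/20$ of $p_{k-1}$ in the maximum norm.

Formula (10) applies to each of these vectors, so $t_k^j=(\tilde p_{k,i}+\delta\eta_{k,i}^j)\mathbf e_i$. Since $3a\le\psi_{k-1}\le\frac72a$, this proves (15) and the claim about the blocks. It also gives
$$p_k=F(\tilde p_k)-\omega\delta\|\eta_{k,i}\|_1\,\Pi\mathbf e_i .$$
By the first case of (11), $\psi(F(\tilde p_k))=\psi(\tilde p_k)$, and this value is attained by the two coordinates other than $i$. Both of those coordinates of $-\Pi\mathbf e_i$ equal $\frac13$. Hence $\psi_k\ge\psi(\tilde p_k)+\frac43\omega\delta\|\eta_{k,i}\|_1$, which implies (16).

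Finally, Lemma 11 and compactness give an absolute $\lambda<1$ with $\psi(J_c(p))\le\lambda\psi(p)$ for $c\in[1+\gamma_0,2]$. By (18), $\psi_k+\sigma_k\le(\lambda+C\sqrt\delta)(\psi_{k-1}+\sigma_{k-1})$. Decreasing $\delta$ once more proves (a). □

THEOREM 14. *Given a system, one can compute a rational $\gamma>0$ and a quadratic program with rational data, linear equations, and sign constraints, as follows. Its unique minimizer satisfies linear independence and the strong second-order sufficient condition, $\rho<1$, and the subproblems in (1) are strongly convex for all $c\ge1$. Moreover:*

(a) *If the system does not survive, method (1) converges for every constant $c>1$.*

(b) *If it survives, the method fails to converge for every constant $c\in[1,1+\gamma]$.*

PROOF. Take $(P_{QP})$ with $\delta$ from Lemma 13. Choose $\gamma\in(0,\gamma_0)$ so small that $s\le2$ and, with the constant of (16),
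$$1-C\gamma\ge\frac s2,\qquad1-C\gamma+\frac{7\delta}{4m}\ge\Big(1+\frac\delta m\Big)s. \tag{19}$$
The method converges for $c\ge1+\gamma_0$, by Lemma 13(a) and because $2\rho<2$. Let $c\in[1,1+\gamma_0]$. A run that never locks tends to zero, so we examine a run after it has locked.

Let $\zeta_k\in\mathbb R^m_+$ be the block of $\xi_k$ selected by the phase $i$ of $p_{k-1}$. Put $\bar W=W$ if the phase increases, and $\bar W=W^T$ if it decreases. By (14),
$$z_{k,i}=\theta s\bar W\zeta_{k-1}-(1-\theta)\beta\zeta_k.$$
Solving the first equation of (13) one coordinate at a time, we obtain
$$\zeta_k=\min\{(g\bar W\zeta_{k-1})_+,\,t_{k,i}\},\qquad\eta_{k,i}\ge(g\bar W\zeta_{k-1}-t_{k,i})_+, \tag{20}$$
where
$$g=\frac{\theta s}{1+(1-\theta)\beta}=\frac{1+\gamma(1+\beta)}{1+(c-1)(1+\beta)}\le s .$$

*Decreasing phase.* Write $\zeta_k=(b_k,q_k)$, with $q_k$ the last entry. Then $q_k=\min\{g\|b_{k-1}\|_1,t_{k,i}^m\}$. By (15) and (20), every entry of $b_k$ is at most
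$$\min\{g\Lambda\|b_{k-1}\|_1,\,2t_{k,i}^m\}\le\Lambda q_k.$$
Hence $W_1^Tb_k\le Kq_k\mathbf 1$, which forces $b_{k+1}=0$. So $\xi_k$ is eventually zero.

*Increasing phase.* The last entry of $\zeta_k$ vanishes after one step. Let $h_k$ consist of the first $m-2$ entries. From then on, $0\le h_k\le g(W_0h_{k-1})_+$, and entry $m-1$ is at most $g\Lambda\|h_{k-1}\|_1$. Lemma 5(a), applied to $g^{-k}h_k$, gives
$$\|h_k\|_1\le C_0g^{k-l}\|h_l\|_1\qquad(k\ge l). \tag{21}$$
If $c>1+\gamma$, then $g<1$, and so $\xi_k\to0$.

Suppose that $c\le1+\gamma$, so that $1\le g\le2$. We claim that the truncation in (20) eventually ceases to affect $h_k$. Put $\nu_k=\|h_k\|_1/\psi_k$. By (16) and (19), we always have $\psi_k\ge\frac12g\psi_{k-1}$. If $\nu_{k-1}\ge1/\Lambda$, then (15) and (20) give $\eta_{k,i}^{m-1}\ge\frac12\psi_{k-1}$, and therefore
$$\psi_k\ge(1+\delta/m)\,g\,\psi_{k-1}. \tag{22}$$
If $\nu_k\ge1/\Lambda$ held forever, (21) and (22) would force $\nu_k\to0$. So $\nu_{l_0}<1/\Lambda$ for some $l_0$.

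For $k>l_0$, let $l$ be the last index before $k$ with $\nu_l<1/\Lambda$. Then $\psi_k\ge\frac12g^{k-l}\psi_l$, and (21) gives $\nu_k\le2C_0/\Lambda$. Thus, for all $k\ge l_0$, the entries of $gW_0h_k$ are at most $4C_0C_1\psi_k/\Lambda=\frac14\psi_k$. By (15), no truncation occurs, and
$$h_{k+1}=g(W_0h_k)_+\qquad(k\ge l_0). \tag{23}$$

We can now prove (a). If the system does not survive, (23) and Lemma 5(b) show that $h_k$ is eventually zero. So $\xi_k\to0$ in all the cases above, and hence $w_k\to0$ and $z_k\to0$. For $c>1$, (17) and Lemma 11 give $\psi_k\le\lambda_c\psi_{k-1}+o(1)$ with $\lambda_c<1$. Therefore $y_k\to0$, and $x_k\to0$ by strong regularity.

For (b), let $h_0\ge0$ start an orbit of $(W_0\,\cdot)_+$ that does not tend to zero. Take $p_0=(4,1,-5)$. Let $\xi_0$ equal $(h_0,0,0)$ in block $3$ and zero elsewhere, and put $w_0=-\omega\delta B\xi_0$. Scale $h_0$ so that $\sigma_0\le\psi_0$ and $\nu_0<1/\Lambda$. The run is then locked from the start, with phase $1$ and increasing, and (23) holds with $l_0=0$. Since $g\ge1$, the sequence $\{h_k\}$ does not tend to zero, and neither does $\{x_k\}$. □

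COROLLARY 15. *Consider method (1) on quadratic programs with rational data that satisfy linear independence and the strong second-order sufficient condition. No algorithm computes $c^*$ to an accuracy given in the input. It is also undecidable whether the method converges locally with a given rational constant penalty, even when the subproblems are strongly convex.*

PROOF. In Theorem 14, $c^*\le1$ in case (a) and $c^*\ge1+\gamma$ in case (b). Computing $c^*$ within $\gamma/3$, or deciding convergence at $c=1+\gamma$, would contradict Proposition 3. □

We end with the limits of these results. Convergence at a rational $c>\rho$ can always be certified when it holds. By compactness and homogeneity, it is equivalent to the existence of a $k$ such that every run halves $\|y\|$ within $k$ steps, and this is decidable for each $k$. The difficulty is that failure cannot always be certified. It is also tied to the classical multiplier update, since sufficient under-relaxation restores convergence for every $c>\rho$ (Combettes and Pennanen 2004).

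We have not treated the versions of (1) that penalize the sign constraints or add a primal proximal term. Nor have we determined the best computable approximation factor for quadratic programs, because $\gamma$ in Theorem 14 depends on the instance. For variational inequalities, Corollary 10 shows that this factor is exactly two.
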